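\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\out}{\operatorname{out}}

\title{The Exact Price of Anarchy of the\\ Average Flow Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Average Flow Network Creation Game of Echzell, Friedrich, Lenzner and Melnichenko, each of $n$ selfish agents spends the same integer budget $k<n$ on links of integer capacity, in order to maximize its average maximum flow to the other agents. The Price of Anarchy of pure Nash equilibria was known to be less than $2$, with a gap to the best lower bound.

We determine it exactly for every $n$ and every $k<n$. For $n\ge 18$ and $k\ge 2$ it equals $2-36/(n^2-n+18)$, and so does not depend on the budget. The lower bound comes from a new equilibrium in which only three pairs of agents can exchange more than $k$ units of flow. The matching upper bound rests on a structural analysis of the minimum cuts of equilibrium networks.
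\end{abstract}

\section{Introduction}
Large communication networks are built by many independent parties, each of which pays for its own links and pursues its own goals. Network Creation Games~\cite{Fab03} ask how much quality is lost in this way. In most of these games the agents want short distances. Echzell, Friedrich, Lenzner and Melnichenko~\cite{EFLM20} proposed games in which they want bandwidth.

If every agent can pay for $k$ units of capacity, a central planner can provide a flow of value $2k$ between any two nodes. An agent to whom nobody else links can send only $k$. The question is how close to this baseline an equilibrium can be. For agents who maximize their minimum flow value, it is answered exactly in~\cite{EFLM20}. For agents who maximize their average flow value a gap remained, and we close it here.

\subsection{Model and Notation}
The \emph{Average Flow Network Creation Game (avg-flowNCG)} has a set $V$ of $n$ agents and an integer budget $1\le k<n$. Each agent buys edges to other agents, with integer capacities that sum to at most $k$. We regard an edge of capacity $j$ that $x$ buys to $y$ as $j$ parallel \emph{arcs} $(x,y)$ \emph{owned} by $x$. A strategy profile is then a loopless directed multigraph $G$ with out-degrees at most $k$. Flow may use an arc in either direction.

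For disjoint $A,B\subseteq V$, let $c(A,B)$ be the number of arcs between $A$ and $B$, in either direction. Let $d(A)=c(A,V\setminus A)$, so that $d(v)$ is the degree of a node $v$. Let $e(A)$ be the number of arcs inside $A$, and $\out(A)$ the number of arcs directed from $A$ to $V\setminus A$. The set $A$ is \emph{closed} if $\out(A)=0$. It \emph{splits} $Y$ if $Y$ meets both $A$ and $V\setminus A$.

An \emph{$(x,z)$-set} is a set that contains $z$ but not $x$. The maximum flow value $\lambda(x,z)$ is the least value of $d$ on an $(x,z)$-set, and the $(x,z)$-sets that attain it are called \emph{minimum}. The utility of agent $x$ is $\frac1{n-1}\sum_{z\ne x}\lambda(x,z)$, and the \emph{social utility} $u(G)$ is the average of the agents' utilities. We work with the \emph{surplus}
\[
X(G)=\sum_{\{x,z\}}\bigl(\lambda(x,z)-k\bigr),\qquad\text{so that}\qquad u(G)=k+X(G)\Big/\binom n2 .
\]
A network is a \emph{pure Nash equilibrium (NE)} if no agent can increase its utility by changing the arcs it owns. The \emph{Price of Anarchy (PoA)} is the maximum social utility divided by the least social utility of a NE. The maximum social utility is $2k$~\cite[Theorem~1]{EFLM20}: the average degree is an upper bound, and a directed Hamiltonian cycle with capacities $k$ attains it. Hence, if $X^*(n,k)$ is the least surplus of a NE,
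\begin{equation}\label{eq:poa}
\mathrm{PoA}=\frac{2k}{k+X^*(n,k)/\binom n2}.
\end{equation}

\subsection{Related Work}
Network Creation Games go back to Fabrikant et al.~\cite{Fab03}. Variants with budgets in place of edge prices were studied in~\cite{Lao08,Ehs15}. Two recent preprints show that the PoA of the classical max-distance and sum-distance games is not constant~\cite{Sch26,Sum26}. All of these works concern distances.

The closest work is~\cite{EFLM20}. It shows that the PoA of the minimum flow version is $2k/(k+1)$, and that for the avg-flowNCG with $k\ge2$
\begin{equation}\label{eq:old}
\max\Bigl\{\frac{2(n-1)}{n+k-2},\ \frac{2k}{k+1}\Bigr\}\le \mathrm{PoA}<2 .
\end{equation}
We know of no later improvement. We build on two ideas from that paper: a dense set contains a $(k+1)$-edge-connected subgraph (its Theorem~5), and an agent in the smaller of two well-connected sets profits from linking to the larger one (its Theorems~4 and~12). For small $n$ we also use its star-like equilibrium and a variant of its cycle equilibrium. Several of its proofs are sketches, so we prove everything we need.

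In graph theory, $u(G)$ is called the average edge-connectivity. A graph with $\lambda(x,z)=\min\{d(x),d(z)\}$ for all pairs is called \emph{ideally edge-connected}; see~\cite{CMO18}. Our main tool, the uncrossing of minimum cuts, is classical~\cite{Lov79,NI08}. Our use of smallest tight sets follows the pattern familiar from minimally edge-connected graphs~\cite{Mad71}.

\subsection{Our Contribution}
We determine $X^*(n,k)$, and with it the PoA, for all $1\le k<n$ (Theorem~\ref{thm:main}). Table~\ref{tab} lists the values. In particular,
\[
\mathrm{PoA}=2-\frac{36}{n^2-n+18}\qquad\text{for } n\ge18 \text{ and } 2\le k<n .
\]
For $n\ge19$ and $k\ge2$ this strictly improves both sides of~\eqref{eq:old}. For example, if $k$ is about $\sqrt n$, the lower bound in~\eqref{eq:old} is $2-\Theta(n^{-1/2})$, whereas the true value is $2-\Theta(n^{-2})$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
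\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Budget} & \textbf{Least surplus $X^*(n,k)$}\\
\midrule
$k$ even & $\min\{9k,\ nk/2\}$\\
$k\ge5$ odd & $\min\{9k,\ \binom n2\}$\\
$k=3$, $n\ge12$ & $27$\\
$k=3$, $n\le11$ & $\min\{3n,\ \binom n2\}$\\
$k=1$ & $\binom n2$\\
\bottomrule
\end{tabular}
\caption{The least surplus of a NE for $k<n$. The PoA follows from~\eqref{eq:poa}.}
\label{tab}
\end{table}

\section{Structural Properties of Equilibria}
Throughout this section $G$ is a NE. Every agent owns exactly $k$ arcs, because adding an arc $(x,z)$ raises $\lambda(x,z)$ and lowers no flow value. So a node $v$ has in-degree $d(v)-k$.

\subsection{Cuts and Swaps}
We use three standard relations, each of which can be checked arc by arc:
\begin{align}
d(A)+d(B)&\ge d(A\cap B)+d(A\cup B),\label{eq:sub}\\
d(A)+d(B)&=d(A\setminus B)+d(B\setminus A)+2c\bigl(A\cap B,V\setminus(A\cup B)\bigr),\label{eq:posi}\\
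\sum_{i=1}^3 d(A_i)&\ge d(A_1\cap A_2\cap A_3)+\sum_{i=1}^3 d\Bigl(A_i\setminus\bigcup_{j\ne i}A_j\Bigr).\label{eq:three}
\end{align}
By~\eqref{eq:sub}, the intersection of all minimum $(x,z)$-sets is itself a minimum $(x,z)$-set. We denote it by $T(x,z)$.

Agent $x$ \emph{swaps} an arc $(x,y)$ \emph{to} $t\neq x$ if it replaces the arc by $(x,t)$.

\begin{lemma}\label{lem:swap}
Such a swap changes each $\lambda(x,z)$ by at most one. The value decreases only if some minimum $(x,z)$-set contains $y$ but not $t$, which requires $\lambda(x,z)\ge\lambda(x,y)$. It increases if $\lambda(x,z)<\lambda(x,y)$ and $t\in T(x,z)$.
\end{lemma}
\begin{proof}
For an $(x,z)$-set $Z$, the swap adds one to $d(Z)$ if $t\in Z$ and subtracts one if $y\in Z$. This gives the first two claims.

For the last, let $\ell=\lambda(x,z)$ and $T=T(x,z)$. Every minimum $(x,z)$-set contains $t$ and avoids $y$, so its value rises to $\ell+1$. If the value of $Z$ drops, then $y\in Z$ and $t\notin Z$, so neither $Z\cup T$ nor $Z\cap T$ is minimum. By~\eqref{eq:sub}, $d(Z)\ge\ell+2$ before the swap.
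\end{proof}

\begin{lemma}\label{lem:free}
If $(x,y)$ is an arc and $t\in T(x,y)$, then $\lambda(x,t)=\lambda(x,y)$.
\end{lemma}
\begin{proof}
Let $T=T(x,y)$. Clearly $\lambda(x,t)\le d(T)=\lambda(x,y)$. If the inequality is strict, swapping the arc to $t$ increases $\lambda(x,t)$. As $G$ is a NE, some $\lambda(x,z)$ decreases, so a minimum $(x,z)$-set $Z$ contains $y$ but not $t$. Then $d(Z\cap T)>d(T)$ by the definition of $T$, and $d(Z\cup T)\ge d(Z)$. This contradicts~\eqref{eq:sub}.
\end{proof}

\subsection{Connectivity Classes}
For each $j$, the relation ``$x=z$ or $\lambda(x,z)\ge j$'' is an equivalence relation. We call its classes \emph{$j$-classes}, or just \emph{classes}. Any two classes are nested or disjoint. A class $Y$ is \emph{active} if $e(Y)>0$.

The \emph{level} of a class $Y$ with $|Y|\ge2$ is the least flow value $D$ between two of its nodes. Then $Y$ is a $D$-class, and no set $Z$ with $d(Z)<D$ splits it. So for $v\notin Y$, neither $\lambda(x,v)$ nor $T(x,v)$ depends on the choice of $x\in Y$. We write $\lambda(Y,v)$ and $T(Y,v)$, and note that $\lambda(Y,v)<D$ and $T(Y,v)\cap Y=\emptyset$.

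\begin{theorem}\label{thm:core}
The active classes of a NE form a chain. There is exactly one active $(k+1)$-class $H$, and it is closed. Every nonempty set $Z$ disjoint from $H$ has $\out(Z)\ge k$, and the network is $k$-edge-connected.
\end{theorem}
\begin{proof}
Suppose that $Y,Y'$ are disjoint active classes with $|Y|\le|Y'|$. Swap an arc $(x,y)$ inside $Y$ to a node $t\in Y'$. For $z\in Y'$ we have $\lambda(x,z)<\lambda(x,y)$ and $Y'\subseteq T(x,z)$, so $\lambda(x,z)$ increases by Lemma~\ref{lem:swap}. Decreases occur only for $z\in Y\setminus\{x\}$. Hence $x$ improves, a contradiction.

Call a nonempty set $Z$ dense if $e(Z)>k(|Z|-1)$. A minimal dense set has at least two nodes, and more than $k$ arcs cross each of its bipartitions. It therefore lies in an active $(k+1)$-class. As $V$ is dense, $H$ exists, and it is unique by the first paragraph.

A nonempty set $Z$ disjoint from $H$ is thus not dense, which means $\out(Z)\ge k$. Every cut splits $H$ or has a side disjoint from $H$, so $G$ is $k$-edge-connected. Finally, suppose that an arc $(x,y)$ leaves $H$. Then $T(H,y)$ has an incoming arc and at least $k$ outgoing arcs, contradicting $\lambda(H,y)\le k$.
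\end{proof}

So every pair of nodes contributes a nonnegative amount to $X(G)$. If $H=V$, then $X(G)\ge\binom n2$. \emph{For the rest of this section we assume $H\ne V$.} Then $d(Z)\ge k$ for all nonempty $Z\subseteq H$.

Let $Y\subseteq H$ be an active class of level $D$. Let $Y^+$ be the largest active class properly contained in $Y$, or $\emptyset$ if there is none. If $Y^+\neq\emptyset$, it is the unique active $(D+1)$-class. Hence every arc $(x,y)$ that is inside $Y$ but not inside $Y^+$ has $\lambda(x,y)=D$.

Every nonempty proper subset $Z$ of $Y$ has $d(Z)\ge D$. We call such a subset \emph{tight} (in $Y$) if $d(Z)=D$. Relations~\eqref{eq:posi} and~\eqref{eq:sub} and Lemma~\ref{lem:free} give, in this order, the following facts.
\begin{enumerate}
\item[(T1)] If $Z,Z'$ are tight and neither contains the other, then $Z\setminus Z'$ is tight, and no arc joins $Z\cap Z'$ and $V\setminus(Z\cup Z')$.
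\item[(T2)] If tight sets $Z,Z'$ intersect, then $Z\cap Z'$ is tight, unless $Z\cup Z'=Y$ and $d(Y)<D$.
\item[(T3)] If the arc $(x,y)$ is inside $Y$ but not inside $Y^+$, then $T(x,y)$ is tight.
\end{enumerate}
We call $Z$ \emph{balanced} (in $Y$) if both $Z$ and $Y\setminus Z$ are tight. The next lemma shows that arcs into nodes of large degree produce balanced sets.

\begin{lemma}\label{lem:bal}
Let $(x,y)$ be an arc inside $Y$ such that $d(y)>D$ and $T=T(x,y)$ is disjoint from $Y^+$. Then $|T|\ge 2$, the set $T$ is balanced, and $d(Y)<D$.
\end{lemma}
\begin{proof}
By (T3), $T$ is tight, so $|T|\ge2$. Take a counterexample with $|T|$ minimum. Let $(x',y')$ be any arc inside $T$. The set $T'=T(x',y')$ is tight.

If $T\cup T'=Y$ and $d(Y)<D$, then $Y\setminus T=T'\setminus T$ is tight by (T1), and $T$ is no counterexample. So $T\cap T'$ is tight by (T2), which gives $T'\subseteq T\setminus\{x'\}$. If $d(y')>D$, then by minimality $d(Y)<D$ and $Y\setminus T'$ is tight. Then $(Y\setminus T')\setminus T=Y\setminus T$ is tight by (T1), and again $T$ is no counterexample.

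Hence every arc inside $T$ ends in $T_0=\{v\in T: d(v)=D\}$. Such an arc exists because $d(y)>d(T)$. So $T_0\neq\emptyset$, and $T_1=T\setminus T_0$ is a proper subset of $T$ that contains $y$. Put $\alpha=c(T_1,T_0)$ and $\alpha'=c(T_0,V\setminus T)$. By the definition of $T$,
\[
D<d(T_1)=D+\alpha-\alpha' ,
\]
so $\alpha>\alpha'$. As $\alpha+\alpha'=d(T_0)\ge D$, we get $\alpha>D/2$.

All $\alpha$ arcs are directed from $T_1$ to $T_0$, so $\alpha\le k|T_1|$ and $e(T_0)\ge k|T_0|-\alpha'$. Summing the in-degrees in $T_0$ gives
\[
(D-k)|T_0|\ge\alpha+k|T_0|-\alpha'>k|T_0| .
\]
Thus $D>2k$, so $\alpha>k$ and $|T_1|\ge2$. No arc lies inside $T_1$, so $D|T_1|<d(T_1)\le D+k|T_1|$. With $|T_1|\ge2$ this yields $D<2k$, a contradiction.
\end{proof}

We can now bound the number of arcs at one level. From here on, let $\eta=\lceil k/2\rceil$.

\begin{lemma}\label{lem:count}
Let $\Omega=Y^+$. If $Y^+=\emptyset$, we also allow $\Omega$ to be any $(D+1)$-class in $Y$. Partition $Y$ into \emph{units}: the set $\Omega$, if it is nonempty, and the single nodes of $Y\setminus\Omega$. Among any $p\ge1$ units, at most $(p-1)\theta$ arcs join different units, where $\theta=\max\{k,D-\eta\}$.
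\end{lemma}
\begin{proof}
We use induction on $p$, the case $p=1$ being trivial. Let $P$ be the union of the $p$ units. Tight sets are unions of units. Call a tight set \emph{useful} if it does not contain $P$.

If some node of $P\setminus\Omega$ receives no arc from $P$, deleting it removes at most $k$ arcs, and induction applies. So assume that every $y\in P\setminus\Omega$ receives an arc $(x,y)$ from $P$. By (T3), $y$ lies in the useful set $T(x,y)$.

Suppose first that $\Omega$ is one of the $p$ units and lies in no useful set. By (T3), no arc leads from $P\setminus\Omega$ to $\Omega$. Moreover, every $y\in P\setminus\Omega$ has degree $D$. Otherwise $Y\setminus T(x,y)$ would be a useful set containing $\Omega$, by Lemma~\ref{lem:bal}. Summing in-degrees, we count at most $(p-1)(D-k)\le(p-1)\theta$ arcs.

In the remaining case the useful sets cover $P$. Choose a cover $Z_1,\dots,Z_s$ of least total size. Then $s\ge2$, each $Z_i$ meets $P$, and the sets are disjoint by (T1). Their union has cut value at least $k$. So the number of arcs between different $Z_i$ is at most
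\[
\lfloor (sD-k)/2\rfloor\le(s-1)(D-\eta).
\]
Here equality holds for $s=2$, and raising $s$ by one raises the left side by at most $\lceil D/2\rceil\le D-\eta$, as $D\ge k+1$. Applying induction to each $Z_i\cap P$ completes the proof.
\end{proof}

The last property explains why the parity of the budget matters.

\begin{lemma}\label{lem:parity}
The value $d(H)$ is a multiple of $k$. If some set is balanced in $H$, then $k$ is even.
\end{lemma}
\begin{proof}
Consider the sets that are disjoint from $H$ and have cut value $k$. They include the sets $T(H,v)$, so they cover $V\setminus H$. By~\eqref{eq:posi}, a cover of least total size is a partition. Each part has $k$ outgoing arcs by Theorem~\ref{thm:core}, and hence no incoming arc. So each part sends exactly $k$ arcs to $H$, and $k$ divides $d(H)$.

Let $Z$ be balanced and $k$ odd. Any part sends more than half of its $k$ arcs to one of the tight sets $Z$ and $H\setminus Z$. Adding the part to that set lowers its cut value, although the set still splits $H$. This is impossible.
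\end{proof}

\section{Price of Anarchy}
We first construct equilibria with small surplus. Then we show that no equilibrium has a smaller one.

\subsection{Equilibria with Low Social Utility}
One criterion verifies all our constructions.

\begin{lemma}\label{lem:ne}
Let $G$ be ideally edge-connected, and let every agent own $k$ arcs. Suppose that every agent $x$ has minimum degree, or owns arcs only to nodes of degree at most $d(x)$. Then $G$ is a NE.
\end{lemma}
\begin{proof}
No agent can raise its own degree. An agent $x$ of minimum degree already has flow value $d(x)$ to every other node. For any other agent $x$, let $d_0(z)$ be the degree of $z$ without the arcs owned by $x$. Under every strategy of $x$, its flow values sum to at most $k+\sum_{z\ne x}\min\{d(x),d_0(z)\}$. Its current strategy attains this bound.
\end{proof}

In our main construction almost all capacity is spent on a single hub.

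\begin{theorem}\label{thm:hub}
If $(n-3)\lfloor k/2\rfloor\ge3k$, there is a NE with surplus $9k$.
\end{theorem}
\begin{proof}
Fix three nodes $a,b,b'$, and call the others outer nodes. Agents $b$ and $b'$ buy $k$ arcs to each other. The outer nodes buy $3k$ arcs to $\{b,b'\}$ in total, each of them at most $\lfloor k/2\rfloor$, and spend the rest of their budgets on arcs to $a$. Agent $a$ buys $k$ arcs to $\{b,b'\}$. Of the $4k$ arcs that enter $\{b,b'\}$, we let $2k$ end in $b$ and $2k$ in $b'$. Then $d(b)=d(b')=4k$.

These $4k$ arcs extend to arc-disjoint paths from $a$ of length one or two. So any two of $a,b,b'$ are joined by $2k$ paths, and all $6k$ paths are arc-disjoint. Hence the three flow values among $a,b,b'$ equal $4k$, and $d(a)\ge4k$.

A cut that does not split $\{a,b,b'\}$ has a side that consists of outer nodes, and so has value at least $k$. Outer nodes have degree $k$, so all other flow values equal $k$. Thus Lemma~\ref{lem:ne} applies, and the surplus is $3\cdot3k$.
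\end{proof}

For small $n$ we need two more networks. The first, for $h=k$, is that of~\cite[Theorem~10]{EFLM20}. The second is essentially that of~\cite[Theorem~11]{EFLM20}.

\begin{theorem}\label{thm:small}
For every divisor $h\ge2$ of $k$ there is a NE with surplus $(h-1)nk/2$. For every $k<n$ there is a NE with surplus $\binom n2$.
\end{theorem}
\begin{proof}
Let $h$ nodes form a directed cycle with capacities $k$, and let every other agent buy $k/h$ arcs to each of them. The cycle nodes have degree $2k+(n-h)k/h=k+nk/h$. This is also the flow value between any two of them, and all other flow values are $k$. So Lemma~\ref{lem:ne} applies, and the surplus is $\binom h2nk/h$.

For the second claim, fix a node $a$. Cover $V$ by $k$ directed cycles of length at least two that pass through $a$ and are otherwise disjoint. Add $k-1$ arcs from every other node to $a$. All nodes other than $a$ have degree $k+1$, and every nonempty $Z\not\ni a$ has $d(Z)\ge2+(k-1)|Z|\ge k+1$. So all flow values equal $k+1$, and Lemma~\ref{lem:ne} applies.
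\end{proof}

\subsection{Lower Bounds on the Social Utility}
In this subsection $G$ is a NE with $k\ge2$ and $H\ne V$, and $W$ is its smallest active class. Put
\[
L=\begin{cases}33&\text{if $k=3$ and $n\le11$,}\\ 9k&\text{otherwise.}\end{cases}
\]
We start with the pattern behind Theorem~\ref{thm:hub}. A \emph{trap} is a nonempty closed proper subset of a class in which every node has degree equal to the level of that class.

\begin{lemma}\label{lem:trap}
If $G$ has a trap, then $X(G)\ge L$.
\end{lemma}
\begin{proof}
Let $K$ be a trap in a class $Y$ of level $D$, and let $a\in Y\setminus K$. As $K$ is closed, $\kappa=|K|\ge2$ and $D\le d(K)=\kappa(D-2k)$. So the pairs in $K\cup\{a\}$ give
\[
X(G)\ge\binom{\kappa+1}2(D-k)\ge\binom{\kappa+1}2\frac{\kappa+1}{\kappa-1}\,k .
\]
This is $9k$ for $\kappa=2$, and at least $12k\ge L$ for $\kappa\ge3$.

It remains to show that $\kappa=2$ and $k=3$ force $n\ge12$. There are $D\ge12$ arc-disjoint paths from $a$ to $K$, and the last arc of each points into $K$. At most three of them start with an arc owned by $a$. Each of the others has an inner node that owns both of its arcs on the path. A node with budget $3$ can do this for only one path, so $n-3\ge9$.
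\end{proof}

We now distinguish two cases, according to whether every node outside $W$ can send its full degree to $W$.

\begin{theorem}\label{thm:A}
If some node $a\notin W$ has $d(a)>\lambda(W,a)$, then $X(G)\ge L$.
\end{theorem}
\begin{proof}
Let $D$ be the level of $W$. Put $m=|W|$, $o=\out(W)$ and $K=\{v\in W:d(v)=D\}$. Let $W^*\subseteq H$ be the smallest closed active class, and let $\rho=|W^*\setminus W|$. Note that $\rho=0$ if and only if $o=0$.

\emph{Step 1: counting arcs.}
Let $Y\subseteq W^*$ be an active class of level $D_Y$, and let $\theta_Y=\max\{k,D_Y-\eta\}$. Lemma~\ref{lem:count} with $\Omega=Y^+$ gives
\[
k|Y\setminus Y^+|+\out(Y^+)-\out(Y)\le|Y\setminus Y^+|\,\theta_Y\quad(Y\ne W),
\qquad mk-o\le(m-1)\theta_W .
\]
For $Y=W^*$ this forces $\theta_Y>k$, since $Y$ is closed and no smaller active class is. So all flow values inside $W^*$ exceed $k+\eta$, and $\theta_Y=D_Y-\eta$ for all these classes $Y$. A node $v\in Y\setminus Y^+$ with $Y\ne W$ has $\lambda(W,v)=D_Y$. Summing the inequalities for $Y\neq W$, and rearranging the one for $W$, we get
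\begin{equation}\label{eq:levels}
\sum_{v\in W^*\setminus W}\bigl(\lambda(W,v)-k\bigr)\ge\rho\eta+o,
\qquad (m-1)(D-k)\ge(m-1)\eta+k-o .
\end{equation}
Therefore
\begin{equation}\label{eq:X}
X(G)\ \ge\ \binom m2(D-k)+m(\rho\eta+o)+\binom\rho2\eta\ \ge\ \binom{m+\rho}2\eta+\frac m2(k+o).
\end{equation}

\emph{Step 2: every arc inside $W$ has a witness.}
As $d(a)>\lambda(W,a)$, the set $T(W,a)$ contains a node $t\ne a$, and $t\notin W$. By Lemma~\ref{lem:swap}, swapping an arc $(x,y)$ inside $W$ to $t$ increases both $\lambda(x,a)$ and $\lambda(x,t)$. So at least two flow values of $x$ decrease. Hence there are $z\in W\setminus\{x,y\}$ and a minimum $(x,z)$-set $Z$ with $y\in Z$ and $t\notin Z$. We call $Z$ a \emph{witness} of the arc.

In particular $m\ge3$. Also $d(Z\setminus\{y\})\ge d(Z)$, so at least half of the arcs at $y$ lie inside $Z$. Thus
\begin{equation}\label{eq:half}
c(x,y)\le d(y)/2\qquad\text{for every arc $(x,y)$ inside $W$.}
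\end{equation}
In the next two steps we use that, if $o<k$, every node of $W$ owns an arc inside $W$.

\emph{Step 3: if $m=3$, then $o\ge k$.}
Otherwise, for each $x\in W$ let $S_x$ be the complement of a witness of an arc owned by $x$. Then $t\in S_x$ and $S_x\cap W=\{x\}$, and no subset of $S_x$ that contains $x$ has a smaller cut value. By~\eqref{eq:three}, the intersection of the three sets has cut value $0$. It contains $t$, which contradicts the connectivity of $G$.

\emph{Step 4: if $m=4$ and $o<k$, then $D\ge2k+\eta-o$.}
Suppose that two nodes of $W$ lie in a common $(D+1)$-class $\Omega$. This class contains no arc, and there are at most three units. Lemma~\ref{lem:count} gives $4k-o\le2(D-\eta)$, which suffices. So assume that all flow values inside $W$ equal $D$.

Fix $x\in W$. Each witness of an arc owned by $x$ has cut value $D$, avoids $x$ and $t$, and contains at least two of the three nodes of $W\setminus\{x\}$. Any two sets with these properties share a node of $W$, so by~\eqref{eq:sub} their union has the same properties. Let $S_x$ be the complement of the union of all these witnesses. Then $d(S_x)=D$, $x,t\in S_x$ and $|S_x\cap W|\le2$. All arcs that $x$ owns inside $W$ leave $S_x$.

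Take a minimal subfamily of the sets $S_x$ that covers $W$. Each member has a node of $W$ that lies in no other member. For three members, \eqref{eq:three} would give $3D\ge k+3D$. So there are exactly two members $S_p$ and $S_q$, and they divide $W$ into two pairs.

The agents $p$ and $q$ own at least $2k-o$ arcs between these pairs, and each of them counts in both $d(S_p)$ and $d(S_q)$. The set $S_p\cap S_q$ contains $t$ and is disjoint from $W$. At least $k$ arcs have exactly one end in it, and each counts in $d(S_p)$ or in $d(S_q)$. Hence $2D\ge2(2k-o)+k$, and the claim follows since $D$ is an integer.

\emph{Step 5: if $m=5$ and $o=0$, then $D\ge3k/2+\eta$.}
Suppose that $\beta=D-\eta<3k/2$. Then $D\le2k$. We show $e(W)\le2k+2\beta$, which contradicts $e(W)=5k$. We need four observations.
\begin{enumerate}
\item[(a)] A balanced set $Z$ has $d(Z)=d(W\setminus Z)$, so it receives exactly half of the $d(W)\ge k$ arcs that enter $W$. This half is at least $\eta$, so $c(Z,W\setminus Z)\le\beta$. Call $x$ an \emph{end} if $\{x\}$ is balanced. Ends lie in $K$. There are at most two of them, and a balanced set contains at most one.
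\item[(b)] A tight pair $\{x,y\}$ contains at most $k$ arcs. Otherwise it has arcs in both directions, and~\eqref{eq:half} gives $D=d(x)+d(y)-2c(x,y)\ge2c(x,y)>2k$.
\item[(c)] Distinct balanced pairs $Z,Z'$ are disjoint. Otherwise they divide $W$ into four nonempty parts. Applying (T1) to each of $Z,W\setminus Z$ together with each of $Z',W\setminus Z'$ shows that no part is adjacent to $V\setminus W$. This contradicts $d(W)\ge k$.
\item[(d)] By Lemma~\ref{lem:bal}, an arc $(x,y)$ inside $W$ with $y\notin K$ enters a balanced set of size $2$, $3$ or $4$. So it crosses the boundary of a balanced pair, or $x$ is an end. An end owns $k$ arcs and receives at least $\eta$ arcs from outside $W$. Hence, if $P\subseteq W$ contains $j$ ends, at most $(D-k)|P\cap K|+j(k-\eta)$ arcs inside $P$ cross the boundary of no balanced pair.
\end{enumerate}
If there are two balanced pairs, every arc inside $W$ meets one of them by (c). Then (a) and (b) give $e(W)\le2(k+\beta)$.

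If there is exactly one balanced pair $Z$, at most $k+\beta$ arcs inside $W$ meet it. Let $P=W\setminus Z$. If $P\subseteq K$, then $e(P)=(3D-D)/2=D\le k+\beta$. Otherwise (d) gives $e(P)\le2(D-k)+k-\eta\le k+\beta$.

Suppose that there is no balanced pair. The degrees in $W$ sum to $10k+d(W)>5D$, so $|K|\le4$. Now (d) gives $e(W)\le4(D-k)+2(k-\eta)\le2k+2\beta$.

\emph{Step 6: $X(G)\ge9k$.}
If $m+\rho\ge6$, then~\eqref{eq:X} gives $X(G)\ge15k/2+3k/2=9k$. So let $m+\rho\le5$.

If $o\ge k$, then $\rho\in\{1,2\}$. As $D>\lambda(W,v)$ for all $v\notin W$, \eqref{eq:levels} gives $D-k\ge\eta+o/\rho$. By the first inequality of~\eqref{eq:X},
\[
X(G)\ge3\Bigl(\frac k2+\frac k\rho\Bigr)+3\Bigl(\frac{\rho k}2+k\Bigr)=9k .
\]
If $o<k$, then $m\in\{4,5\}$ by Step~3. For $m=5$ we have $\rho=o=0$, so Step~5 gives $D\ge2k$ and $X(G)\ge10k$. For $m=4$, Step~4 and~\eqref{eq:X} give
\[
X(G)\ge6(k+\eta-o)+4(\rho\eta+o)\ge9k+2(\rho k-o)\ge9k .
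\]

\emph{Step 7: if $k=3$ and $n\le11$, then $X(G)\ge33$.}
Now $\eta=2$. By Step~1, every pair in $W^*$ contributes at least $3$ to the surplus.
\begin{itemize}
\item If $m+\rho\ge6$, then $X(G)\ge45$.
\item If $m+\rho=5$ and $\rho\ge1$, the pairs in $W$ contribute at least $4$ each, so $X(G)\ge30+3$.
\item If $m=5$ and $\rho=0$, Step~5 gives $D\ge7$, so $X(G)\ge40$.
\item If $m=3$ and $\rho\le1$, Step~3 gives $o\ge3$ and $\rho=1$. By~\eqref{eq:levels}, the node $v\in W^*\setminus W$ has $\lambda(W,v)\ge8$. So $D\ge9$ and $X(G)\ge15+18$.
\item If $m=4$ and $\rho=0$, Step~4 gives $D\ge8$, so the pairs in $W$ contribute at least $30$. A node of $H\setminus W$ would add at least $4$, so let $H=W$. By Lemmas~\ref{lem:parity} and~\ref{lem:bal}, all arcs inside $H$ end in $K$. If $K\ne H$, then $K$ is a trap and Lemma~\ref{lem:trap} applies. If $K=H$, then $4D=24+d(H)$ is a multiple of $3$ by Lemma~\ref{lem:parity}. So $D\ge9$ and $X(G)\ge36$.\qedhere
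\end{itemize}
\end{proof}

In the other case the surplus grows with $n$, unless there is a trap.

\begin{theorem}\label{thm:B}
Suppose that $d(v)=\lambda(W,v)$ for all $v\notin W$, and that $G$ has no trap. Then $X(G)\ge nk/2$ if $k$ is even, and $X(G)\ge\min\{nk,\binom n2\}$ if $k$ is odd.
\end{theorem}
\begin{proof}
Now let $D$ be the level of $H$. Put $h=|H|$, $\sigma=n-h\ge1$ and $K=\{v\in H:d(v)=D\}$. The nodes outside $H$ have degree $k$ and so receive no arcs. Hence $d(H)=\sigma k$.

We first partition $H$ into $s\ge2$ tight sets such that the number $\gamma$ of arcs between different parts is at least $(s-1)k$.
\begin{itemize}
\item If $K=H$, take the single nodes.
\item If $H\ne W$, the hypothesis gives $K=H\setminus H^+$. As $K$ is not a trap, some arc $(x,y)$ leads from $K$ to $H^+$. The set $T(x,y)$ is tight and contains $H^+$. Take this set and the remaining single nodes. All arcs owned by these $s-1$ nodes join different parts.
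\item If $H=W$ and $K\ne H$, some arc inside $H$ ends outside $K$, since otherwise $K$ is a trap. Lemma~\ref{lem:bal} gives a partition into two tight sets, and $\sigma k<D$. Here $\gamma=D-\sigma k/2$, which exceeds $k$ if $\sigma\ge2$. Lemma~\ref{lem:count} gives $hk\le(h-1)\max\{k,D-\eta\}$, so $D-\eta>k$. Hence $\gamma>k$ also if $\sigma=1$.
\end{itemize}
Summing the cut values of the parts gives $sD=\sigma k+2\gamma$. If $k$ is odd, then $s\ge3$ by Lemma~\ref{lem:parity}. We now use $X(G)\ge\binom h2(D-k)$.

If $s=h$, then $\gamma=hk$ and $D-k=nk/h$. So $X(G)\ge(h-1)nk/2$, which suffices for both parities. From now on let $s\le h-1$. We have $D-k\ge(\sigma+s-2)k/s$.

If $\sigma\ge2$, then
\[
X(G)\ge\binom h2\Bigl(1+\frac{\sigma-2}{h-1}\Bigr)k=\frac{h(n-3)}2\,k .
\]
This is at least $nk/2$, because $h\ge3$ and $n\ge5$. For odd $k$ it is at least $nk$, because $h\ge4$ and $n\ge6$.

Finally let $\sigma=1$, so that $n=h+1$. For odd $k\ge3$ we have $D-k\ge2k/3\ge2$, and so $X(G)\ge h(h-1)\ge\binom n2$. For even $k$ we have $X(G)\ge h(h-1)k/4$, which is at least $nk/2$ if $h\ge4$.

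This leaves $h=3$, $n=4$ and $k=s=2$, where we need $X(G)\ge4$. This is clear if $D\ge4$. If $D=3$, then $\gamma=2$, so the part with two nodes contains four arcs. Then $X(G)\ge1+1+2$.
\end{proof}

\subsection{PoA of the Avg-FlowNCG}
The constructions and the lower bounds match in every case.

\begin{theorem}\label{thm:main}
For all $1\le k<n$, the PoA of the avg-flowNCG is given by~\eqref{eq:poa} with $X^*(n,k)$ as in Table~\ref{tab}. In particular, for $n\ge18$ and $2\le k<n$,
\[
\mathrm{PoA}=\frac{2n(n-1)}{n(n-1)+18}=2-\frac{36}{n^2-n+18}.
\]
\end{theorem}
\begin{proof}
Let $k=1$. A NE is connected, so it is a directed cycle with trees attached. Suppose that a node $t$ off the cycle is adjacent to the head of a cycle arc $(x,y)$. Then $t\in T(x,y)$ and $\lambda(x,t)=1<\lambda(x,y)$, contradicting Lemma~\ref{lem:free}. So every NE is a Hamiltonian cycle and has surplus $\binom n2$. A NE exists by Theorem~\ref{thm:small}.

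Let $k\ge2$. A NE with $H=V$ has surplus at least $\binom n2\ge nk/2$. Every other NE is covered by Lemma~\ref{lem:trap}, Theorem~\ref{thm:A} or Theorem~\ref{thm:B}. Hence
\[
X^*(n,k)\ge\begin{cases}\min\{9k,\ nk/2\}&\text{for even $k$,}\\[2pt] \min\{L,\ nk,\ \binom n2\}&\text{for odd $k$.}\end{cases}
\]
We check that these bounds equal the values in the table and are attained.
\begin{itemize}
\item For even $k$, Theorem~\ref{thm:small} with $h=2$ attains $nk/2$. If $9k<nk/2$, then $n>18$ and Theorem~\ref{thm:hub} applies.
\item For odd $k\ge5$, the term $nk$ can be dropped: it is at least $9k$ if $n\ge9$, and at least $\binom n2$ otherwise. Theorem~\ref{thm:small} attains $\binom n2$. If $9k<\binom n2$, then $n\ge11$ and $(n-3)\lfloor k/2\rfloor\ge4(k-1)\ge3k$, so Theorem~\ref{thm:hub} applies.
\item For $k=3$ and $n\ge12$, the bound is $27$, and Theorem~\ref{thm:hub} applies.
\item For $k=3$ and $n\le11$, we have $L\ge3n$. Theorem~\ref{thm:small} attains both $3n$ (with $h=3$) and $\binom n2$.
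\end{itemize}
If $n\ge18$, then $\binom n2\ge nk/2\ge9k$, so $X^*(n,k)=9k$ for all $k\ge2$. Substituting this into~\eqref{eq:poa} gives the stated formula.
\end{proof}

\section{Conclusion}
We determined the PoA of the avg-flowNCG for all $n$ and all budgets $k<n$. Together with the result of~\cite{EFLM20} on the minimum flow version, the PoA of both flow-based games is now known exactly. For $k\ge2$ the two behave differently. In the minimum flow version the PoA depends only on the budget. In the average flow version, once $n\ge18$, it depends only on the number of agents.

Our counting arguments use that all agents have the same budget, and the case $H=V$ uses integer capacities and $k<n$. The extensions to non-uniform budgets and fractional capacities suggested in~\cite{EFLM20} remain open.

\begin{thebibliography}{10}
\bibitem{CMO18} R.~M. Casablanca, L.~Mol, and O.~R. Oellermann. Average connectivity of minimally 2-connected graphs and average edge-connectivity of minimally 2-edge-connected graphs. arXiv:1810.01972, 2018.
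\bibitem{EFLM20} H.~Echzell, T.~Friedrich, P.~Lenzner, and A.~Melnichenko. Flow-based network creation games. In \emph{IJCAI'20}, pages 139--145, 2020. arXiv:2006.14964.
\bibitem{Ehs15} S.~Ehsani, S.~S. Fadaee, M.~Fazli, A.~Mehrabian, S.~S. Sadeghabad, M.~Safari, and M.~Saghafian. A bounded budget network creation game. \emph{ACM Transactions on Algorithms}, 11(4):34, 2015.
\bibitem{Fab03} A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker. On a network creation game. In \emph{PODC'03}, pages 347--351, 2003.
\bibitem{Lao08} N.~Laoutaris, L.~J. Poplawski, R.~Rajaraman, R.~Sundaram, and S.-H. Teng. Bounded budget connection (BBC) games or how to make friends and influence people, on a budget. In \emph{PODC'08}, pages 165--174, 2008.
\bibitem{Lov79} L.~Lov\'asz. \emph{Combinatorial Problems and Exercises}. North-Holland, 1979.
\bibitem{Mad71} W.~Mader. Minimale $n$-fach kantenzusammenh\"angende Graphen. \emph{Mathematische Annalen}, 191:21--28, 1971.
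\bibitem{NI08} H.~Nagamochi and T.~Ibaraki. \emph{Algorithmic Aspects of Graph Connectivity}. Cambridge University Press, 2008.
\bibitem{Sch26} C.~Schlegel. The price of anarchy in the max-distance network creation game is not constant. arXiv:2609.17395, 2026.
\bibitem{Sum26} The price of anarchy of the sum network creation game is not constant. Preprint, arXiv:2612.27395, 2026.
\end{thebibliography}
\end{document}
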